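# Exact Simultaneous Controllability of the Continuity Equation of Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract—** Adu and Gharesifard asked whether the weights of a continuous-time Transformer can make finitely many probability measures on the sphere follow given curves. Their main theorem gives an approximate answer, in Wasserstein distance and on a short time interval. We prove an exact result on any time interval. Take $n$ distinct measures, none of them a Dirac mass, and $n$ unrelated smooth isotopies. A single bounded control, using one attention head and one neuron, reproduces all the isotopies exactly at any finite set of times at which the target measures are distinct. At all other times the flows are tracked in Lipschitz norm and densities in total variation. In particular, any $n$ distinct smooth positive densities can be steered exactly to any $n$ others. We also prove exact simultaneous controllability for the model of Geshkovski, Rigollet and Ruiz-Balet.

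## I. INTRODUCTION

The tokens processed by a Transformer can be modelled as interacting particles on the unit sphere $\mathcal S=\mathcal S^{d-1}\subset\mathbb R^d$, $d\ge2$ [2]. On this basis, Adu and Gharesifard [1] studied the control system

$$\partial_t\mu_{it}+\operatorname{div}\big(F_{\theta(t)}[\mu_{it}]\,\mu_{it}\big)=0,\qquad i\in[n]:=\{1,\dots,n\},\tag{1}$$

$$F_\theta[\mu](x)=\mathbf P_x\,W\sigma\Big(\sum_{k=1}^2V_k\,\mathcal A_k[\mu](x)+b\Big).\tag{2}$$

Its ingredients are the following.

1) $\mathbf P_x=I-xx^\top$ models layer normalization, and $\sigma$ is the componentwise ReLU.

2) The output of the $k$-th attention head is
$$\mathcal A_k[\mu](x)=\frac{\int e^{Q_kx\cdot M_ky}\,y\,d\mu(y)}{\int e^{Q_kx\cdot M_ky}\,d\mu(y)}.\tag{3}$$

3) The control $\theta$ consists of $W,V_k\in\mathbb R^{d\times d}$, $Q_k,M_k\in\mathbb R^{d'\times d}$ with $d'\ge1$, and $b\in\mathbb R^d$. It is shared by all $n$ equations.

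The targets in [1] are absolutely continuous solutions of

$$\partial_t\nu_{it}+\operatorname{div}\big(\chi_i[\nu_{it}]\,\nu_{it}\big)=0,\tag{4}$$

with Lipschitz non-local fields $\chi_i$. Theorem 3.2 of [1] asserts that, on some interval $[0,t_f]$, piecewise constant controls make $\mu_{it}$ close to $\nu_{it}$ in the Wasserstein distance $\mathcal W_1$, and make the velocity fields close in $L^p$. We consider a stronger question.

*Problem 1.1:* Given $t_f>0$, can one bounded control keep each $\mu_{it}$ close to $\nu_{it}$ in a strong norm and also achieve $\mu_{it}=\nu_{it}$, for every $i$, at prescribed times?

We answer this affirmatively when the targets are carried by smooth flows. For Lipschitz fields we obtain tracking in total variation with piecewise constant controls. Two points in the statement of [1] need correction when $\mu_{i0}=\nu_{i0}$: the initial measures must be distinct, and the velocity estimate cannot hold at every instant. We prove a time-integrated version of that estimate.

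The closest later work is by Geshkovski, Rigollet and Ruiz-Balet [3], who use the additive field

$$F_\theta[\mu](x)=\mathbf P_x\big(V_1\mathcal A_1[\mu](x)+W\sigma(Ux+b)\big),\tag{5}$$

where $U\in\mathbb R^{d\times d}$ is a further control. For $d\ge3$ they match finitely many measures approximately, in $\mathcal W_2$ and at the final time. They raise the question of exact matching and obtain it for empirical measures with equally many atoms [3, Section 1.4.2]. We prove exact matching for (5) whenever each target is the image of its input under a diffeomorphism isotopic to the identity. Unlike [3], we give no bounds on the size of the controls or on the number of switches.

Other controllability results concern finitely many tokens [4], [5] or Gaussian inputs [6]. In [7], one noisy population is steered by an unrestricted feedback field. The universality theorems [8], [9] cover infinite families of inputs, but they are approximate and concern discrete architectures. For Neural ODEs, approximate tracking is proved in [10] and approximate controllability in $L^1$ in [11].

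Problem 1.1 differs from its Neural ODE analogue in an essential way. A field independent of $\mu$ moves all measures by one bijection, so it preserves every linear relation between them. The remedy in [3] is to make the supports disjoint, which cannot be done exactly for positive densities. Moreover, the neurons in (2) see the position $x$ only through an attention output that changes with the measure. Our main task is therefore to deform one measure in a prescribed way while every particle of the other, overlapping, measures returns exactly to its starting point.

Section II collects preliminaries, Section III states the results, and Section IV proves them.

## II. PRELIMINARIES ON FLOWS WITH NON-LOCAL VELOCITIES

The operators $\nabla$, $\operatorname{div}$ and $\operatorname{Hess}$ are those of $\mathcal S$. We write $m(\mu)=\int y\,d\mu(y)$, and $\|\cdot\|_{TV}$ is the $L^1$ norm of densities. For $f:\mathcal S\to\mathbb R^d$, let $\|f\|_{\rm Lip}=\|f\|_\infty+\operatorname{Lip}(f)$. The group $\mathrm{Diff}$ of smooth diffeomorphisms of $\mathcal S$ carries the $C^\infty$ topology. An *isotopy* is a continuous path in $\mathrm{Diff}$ starting at the identity. "Distinct" always means pairwise distinct.

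A *control* is a bounded measurable function $\theta(t)$. On bounded sets of parameters, (2) and (5) are Lipschitz in $(\theta,\mu,x)$, with $\mathcal W_1$ as the metric on measures. Thus (1) is uniquely solvable forward and backward in time (see [12]). The solution is given by the unique bi-Lipschitz *flows* $X_{it}$ satisfying

$$\partial_tX_{it}=F_{\theta(t)}[\mu_{it}]\circ X_{it},\qquad X_{i0}=\mathrm{id},\qquad \mu_{it}=(X_{it})_\#\mu_{i0}.\tag{6}$$

Multiplying $W$ by a constant, together with $V_1$ in the case of (5), rescales time.

*Assumption 2.1:* The fields $\chi_{it}(x):=\chi_i[\nu_{it}](t,x)$ are tangent to $\mathcal S$ and measurable in $t$. They are bounded and Lipschitz in $x$, uniformly in $t\in[0,t_f]$.

Tangent fields satisfying the hypotheses of [1] have this property. Under it, $\nu_{it}=(\Phi_{it})_\#\nu_{i0}$, where $\Phi_i$ is the flow of $\chi_{it}$. If each spatial derivative of $\chi_{it}$ is bounded uniformly in $t$, then $\Phi_i$ is an isotopy.

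We will use the following fact, which follows by approximating $f$ by continuous functions. For homeomorphisms $Z,Z'$ with a given bi-Lipschitz bound, and uniformly for $f$ in a compact subset of $L^1$,

$$\|f\circ Z-f\circ Z'\|_{L^1}\to0\quad\text{as }\|Z-Z'\|_\infty\to0.\tag{7}$$

The next lemma is an elementary case of the stability theory in [13].

*Lemma 2.1:* Let $Y^k,Y$ be time-dependent tangent fields with common bounds as in Assumption 2.1. Suppose that $\int_0^{t_f}\|Y^k_t-Y_t\|_\infty dt\to0$ and that $\operatorname{div}Y^k\to\operatorname{div}Y$ in $L^1([0,t_f]\times\mathcal S)$. Then their flows satisfy $X^k\to X$ uniformly. For absolutely continuous $\nu$, also $\sup_t\|(X^k_t)_\#\nu-(X_t)_\#\nu\|_{TV}\to0$.

*Proof:* The first claim follows from Gronwall's inequality. The Jacobians $j^k_t=\exp\int_0^t(\operatorname{div}Y^k_s)\circ X^k_s\,ds$ are uniformly bounded above and away from zero. By (7) and dominated convergence, $\sup_t\|j^k_t-j_t\|_{L^1}\to0$. Pushforward by a homeomorphism preserves total variation, so we may assume that the density $\rho$ of $\nu$ is bounded. The transported densities are $(\rho/j^k_t)\circ(X^k_t)^{-1}$, and $\{\rho/j_t\}_t$ is compact in $L^1$. Apply (7) once more. ∎

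## III. MAIN RESULTS

For (2) we only use fields of the form

$$F[\mu](x)=u\,\big(h_\mu(a\cdot x)-c\big)_+\,\mathbf P_xa,\qquad h_\mu(z)=\frac{\int (v\cdot y)\,e^{\beta z\,v\cdot y}\,d\mu(y)}{\int e^{\beta z\,v\cdot y}\,d\mu(y)},\tag{8}$$

where $|a|=1$, $|v|\le1$, $0\le\beta\le1$, $|c|\le1$ and $u\in\mathbb R$. They correspond to one head and one neuron:
$$W=uae_1^\top,\quad V_1=e_1v^\top,\quad V_2=0,\quad Q_1=\beta e_1a^\top,\quad M_1=e_1v^\top,\quad b=-ce_1.$$

We rely on two results from the literature. The second is needed only for (5).

*Theorem 3.1:*

1) (Hamilton [14, Part II, Sections 2.2, 2.3 and Theorem 3.3.1; Part III, Theorem 1.1.3].) On a closed manifold, nonlinear differential operators, composition, and inversion of diffeomorphisms are smooth tame maps. The invertible elliptic operators of a given order between two vector bundles form an open set, on which their inverses are a smooth tame family. If the derivative of a smooth tame map between open subsets of tame Fréchet spaces has a smooth tame family of right inverses, then the map is open.

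2) (Rybicki [15].) On a smoothly foliated manifold, consider the $C^\infty$ diffeomorphisms joined to the identity by a compactly supported isotopy that preserves each leaf. Every element of this group is a finite product of commutators of elements of the group.

Our main result follows. Throughout, (1) starts from $\mu_{i0}=\nu_{i0}$.

*Theorem 3.2:* Let $d\ge2$ and $t_f>0$. Let $\nu_{10},\dots,\nu_{n0}$ be distinct probability measures on $\mathcal S$, none of them a Dirac mass. Let $\Phi_1,\dots,\Phi_n$ be isotopies on $[0,t_f]$, and set $\nu_{it}=(\Phi_{it})_\#\nu_{i0}$. Let $J\subset(0,t_f]$ be a finite set of times at which $\nu_{1t},\dots,\nu_{nt}$ are distinct. For every $\epsilon>0$ there is a control for (2), of the form (8), such that for all $i\in[n]$,

$$X_{it}=\Phi_{it}\quad\text{and}\quad\mu_{it}=\nu_{it}\qquad\text{for all }t\in J,\tag{9}$$

$$\sup_{t\in[0,t_f]}\|X_{it}-\Phi_{it}\|_{\rm Lip}\le\epsilon.\tag{10}$$

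For each $i$ such that $\nu_{i0}$ is absolutely continuous, also

$$\sup_{t\in[0,t_f]}\|\mu_{it}-\nu_{it}\|_{TV}\le\epsilon.\tag{11}$$

Estimate (10) controls every distance $\mathcal W_p$, including $p=\infty$. The target measures may coincide at positive times outside $J$.

*Theorem 3.3:* Let $d\ge3$ and take data as in Theorem 3.2, now allowing Dirac masses. There is a control for (5) such that (9) holds and $\sup_t\|X_{it}-\Phi_{it}\|_\infty\le\epsilon$ for all $i$.

*Corollary 3.1:* Let $\nu_{10},\dots,\nu_{n0}$ be distinct and absolutely continuous, and let $t_f,\epsilon>0$.

1) Suppose that these measures have smooth positive densities. Then one control for (2) steers them exactly, at time $t_f$, to any $n$ distinct smooth positive probability densities. The same holds for (5) if $d\ge3$.

2) If the $\nu_i$ solve (4) under Assumption 2.1, then a piecewise constant control of the form (8) achieves (11) and
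$$\sup_{t,x}\Big|\int_0^t\big(F_{\theta(s)}[\mu_{is}]-\chi_{is}\big)(X_{is}(x))\,ds\Big|\le\epsilon.\tag{12}$$

3) Such a control achieves (11) for arbitrary curves $\nu_i$ of absolutely continuous probability measures that are continuous in total variation.

The following observations explain the form of these statements.

*Proposition 3.1:*

1) The distinctness hypotheses and the exclusion of Dirac masses cannot be removed from Theorem 3.2.

2) Corollary 3.1(1) fails, even for $n=1$, for piecewise constant controls with finitely many pieces.

3) Let $d=3$, let $\nu_0$ be uniform, and let $1\le p<\infty$. There is a smooth tangent field $\chi$ such that the fields (2) satisfy $\inf_\theta\|F_\theta[\nu_0]-\chi\|_{L^p}>0$. Thus the instantaneous velocity estimate of [1] can fail already at $t=0$.

We do not determine the least regularity of the targets that permits exact matching.

## IV. PROOFS OF MAIN RESULTS

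Subsection A realizes a different axially symmetric map on each measure, in time proportional to the size of the maps. Subsection B writes diffeomorphisms near the identity as summable infinite products of such maps. Subsection C combines these facts to prove Theorem 3.2. Subsection D treats (5), and Subsection E proves the remaining statements.

Call a control of the form (8) *elementary* if $|u|\le1$. We have $|h_\mu|\le1$. Also, $h_\mu'(z)$ is $\beta$ times the variance of $v\cdot y$ under a probability measure equivalent to $\mu$, so $0\le h_\mu'\le\beta$. Elementary fields are therefore uniformly bounded and Lipschitz, and their flows satisfy

$$\|X_{it}-\mathrm{id}\|_{\rm Lip}\le Ct,\qquad 0\le t\le1.\tag{13}$$

The choice $v=0$, $c=-1$, $u=\pm1$ gives the fields $\pm\mathbf P_xa$. The flow $T^a_s$ of $\mathbf P_xa$ consists of Möbius transformations, and

$$a\cdot T^a_s(x)=\tau_s(a\cdot x),\qquad \tau_s(z)=\frac{z+\tanh s}{1+z\tanh s}.\tag{14}$$

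We call $a\cdot x$ the *height* of $x$. For $g\in C([-1,1])$, define the *zonal map*
$$Z^a_g(x)=T^a_{g(a\cdot x)}(x).$$
Then $Z_0^a=\mathrm{id}$ and $\|Z^a_g-Z^a_{\tilde g}\|_\infty\le\|g-\tilde g\|_\infty$.

### A. Moving each measure by its own zonal map

One-dimensional ReLU flows can build an increasing map one breakpoint at a time [16]; see also [17]. We use a continuous, non-local version of that idea, in which the ReLU threshold sweeps through one measure and leaves each particle at its destination. The use of means to tell measures apart comes from [3].

*Proposition 4.1:* Let $\bar\nu_1,\dots,\bar\nu_n$ be non-Dirac measures with distinct means. There are $r,C>0$ with the following property. Suppose that $\mathcal W_1(\mu_i,\bar\nu_i)\le r$ for all $i$, that $a\in\mathcal S$, and that $g_i\in C^2([-1,1])$ satisfy $\gamma:=\max_i\|g_i\|_{C^2}\le r$. Then an elementary control of duration at most $C\gamma$, started from $(\mu_i)_i$, has final flows exactly $(Z^a_{g_i})_i$.

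*Proof:* We omit the superscript $a$. No constant will depend on $a$, $\mu_i$ or $g_i$.

*Step 1: separating the attention outputs.* Choose a unit vector $v$ such that the numbers $\alpha_i=v\cdot m(\bar\nu_i)$ are distinct and $v\cdot y$ has positive variance under every $\bar\nu_i$. This only requires avoiding finitely many hyperplanes. Relabel so that $\alpha_1<\dots<\alpha_n$, and fix $\beta\in(0,1]$ with $8\beta<\alpha_{i+1}-\alpha_i$ for all $i<n$.

The map $\mu\mapsto h_\mu$ is bounded and Lipschitz from $\mathcal W_1$ to $C^3([-3,3])$, and $h_\mu(0)=v\cdot m(\mu)$. Hence there are $\kappa>0$ and $r_1\in(0,\beta]$ such that

$$\mathcal W_1(\mu,\bar\nu_i)\le r_1\quad\Longrightarrow\quad h_\mu'\ge\kappa\ \text{ and }\ |h_\mu-\alpha_i|\le4\beta\ \text{ on }[-3,3].\tag{15}$$

In particular, the ranges belonging to different indices are disjoint and ordered.

Put $I=[-2,1]$ and $\varphi_G(z)=\tau_{G(z)}(z)$. Choose $r_2\in(0,r_1/4]$ so small that $\|G\|_{C^2(I)}\le r_2$ implies $\varphi_G(I)\subset[-3,3]$ and $\varphi_G'\ge1/2$. We will take $r\le r_2$.

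*Step 2: designing one sweep.* Suppose that the flows produced so far are $Z_{G_i}$, with $\|G_i\|_{C^2}\le\gamma'$ for some sufficiently small $\gamma'\ge\gamma$. Fix $j\in[n]$. We construct a control on the time interval $I$ that replaces $G_j$ by $g_j$.

Using a fixed bounded extension operator, extend $G_j$ and $g_j$ to functions $G^0,g\in C^2(I)$ that vanish near $-2$. We may assume that both have norm less than $r_2$. For $s\in I$ and $\|G\|_{C^2(I)}\le r_2$, set

$$G^{[s]}(z)=\begin{cases}g(z),&z\le s,\\ g(s)+G(z)-G(s),&z\ge s,\end{cases}\qquad H_{s,G}=h_{(Z_{G^{[s]}})_\#\mu_j}\circ\varphi_G.$$

Since $\|G^{[s]}\|_\infty\le3r_2$, (15) applies and gives $H_{s,G}'\ge\kappa/2$. The map $(s,G)\mapsto G^{[s]}$ is Lipschitz into $C(I)$. Therefore $(s,G)\mapsto H_{s,G}$ is bounded and Lipschitz into $C^2(I)$.

Consider the following differential equation for $\Gamma_s\in C^2(I)$. Here $H_s=H_{s,\Gamma_s}$, and primes denote derivatives in $z$:

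$$\partial_s\Gamma_s=u(s)\big(H_s-H_s(s)\big),\qquad u(s)=\frac{g''(s)-\Gamma_s''(s)}{H_s'(s)},\qquad \Gamma_{-2}=G^0.\tag{16}$$

On the ball of radius $r_2$, the right-hand side is continuous in $s$, uniformly Lipschitz in $\Gamma_s$, and bounded by $C(\|\Gamma_s\|_{C^2}+\|g\|_{C^2})$. For small $\gamma'$, Picard's theorem and Gronwall's inequality give a $C^1$ solution on all of $I$, with
$$\|\Gamma_s\|_{C^2}+|u(s)|\le C\gamma'.$$

By (16),
$$\frac d{ds}\big(\Gamma_s'(s)-g'(s)\big)=u(s)H_s'(s)+\Gamma_s''(s)-g''(s)=0,$$
$$\frac d{ds}\big(\Gamma_s(s)-g(s)\big)=\Gamma_s'(s)-g'(s).$$
Both differences vanish at $s=-2$. Consequently,

$$\Gamma_s(s)=g(s)\qquad\text{for all }s\in I.\tag{17}$$

We apply (8) with this function $u(s)$ and with the threshold $c(s)=H_s(s)$.

*Step 3: the effect on index $j$.* By (17),
$$\widehat\Gamma_s(z):=\Gamma_s^{[s]}(z)=\Gamma_{\min(s,z)}(z).$$
Let $h^s$ be the function $h_\mu$ for $\mu=(Z_{\widehat\Gamma_s})_\#\mu_j$. Then $c(s)=h^s(\varphi_g(s))$. We claim that

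$$\partial_s\widehat\Gamma_s(z)=u(s)\big(h^s(\varphi_{\widehat\Gamma_s}(z))-c(s)\big)_+.\tag{18}$$

For $z>s$ this is (16), because $H_s$ is increasing. For $z<s$ both sides vanish, because $\varphi_g(z)<\varphi_g(s)$.

Equation (18) says that $Z_{\widehat\Gamma_s}$ solves the characteristic equation in (6). It starts at $Z_{G_j}$, so by uniqueness it is the flow of index $j$. At $s=1$ it equals $Z_{g_j}$.

*Step 4: the effect on the other indices.* For $i\ne j$, the field is $\mathbf P_xa$ times a function of time and height. The flow therefore remains zonal, and its profile solves (18) with the attention function of the $i$-th measure. That profile is bounded by $C\gamma'$, so (15) applies throughout the sweep.

If $i<j$, the argument of the positive part is always negative, and nothing moves. If $i>j$, it is always positive, so the equation has no kink. Differentiating twice in $z$ and using Gronwall's inequality then bounds the new profile by $C\gamma'$ in $C^2$.

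Now start from $G_i=0$ and perform the sweeps $j=1,\dots,n$ in this order. Each sweep puts one index in its final position and preserves the earlier ones. All profiles and all values of $u$ are bounded by $C_1^n\gamma$ for a fixed $C_1$, so a sufficiently small $r$ justifies every step. The total duration is $3n$. Rescaling time gives $|u|\le1$ and duration at most $3nC_1^n\gamma$. ∎

### B. Factoring diffeomorphisms into zonal maps

Let $f_t$ be a potential on a bounded time interval, jointly smooth in $(t,x)$ apart from finitely many jumps in time. Its *cost* is $\int\|f_t\|_{C^{d+4}}dt$. Let $q_1,\dots,q_K$ be the monomials of degrees one and two, with $q_l=x_l$ for $l\le d$.

Abdelgalil and Georgiou [18] proved that diffeomorphisms near the identity are finite products of optimal transport maps. The next lemma is a version of their theorem. We include a proof because we need the factors to have small cost. The use of the Nash–Moser theorem for controllability on diffeomorphism groups appears earlier in [19].

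*Lemma 4.1:* For every $\eta>0$, the final maps of the flows of $\nabla f_t$ with cost at most $\eta$ form a neighborhood of the identity in $\mathrm{Diff}$.

*Proof:* Let $\Psi_0=\mathrm{id}$, and let $\Psi_l$ be the time-$\delta$ flow of $\nabla q_l$. Define
$$N_l=(d\Psi_l^*\,d\Psi_l)^{-1},\qquad D(\psi_0,\dots,\psi_K)=\sum_{l=0}^KN_l\nabla\psi_l.$$
We first show that $DD^*$ is elliptic and invertible for small $\delta>0$.

Its principal symbol at $(x,\xi)$ is $\sum_l(N_l\xi)(N_l\xi)^\top$. For $l\ge1$ we have $N_l=N_0-2\delta\operatorname{Hess}q_l+O(\delta^2)$. If $w\in T_x\mathcal S$, the Hessian at $x$ of $y\mapsto(w\cdot y)^2/2$ is $ww^\top$. Thus the vectors $(\operatorname{Hess}q_l)\xi$ span $T_x\mathcal S$ whenever $|\xi|=1$. By compactness, so do the vectors $(N_l-N_0)\xi/\delta$ for all small $\delta$. This proves ellipticity.

If $D^*Y=0$, then $\operatorname{div}(N_lY)=0$ for all $l$, and in particular $\operatorname{div}Y=0$. For $1\le l\le d$, the map $\Psi_l=T^{e_l}_\delta$ is conformal, and $N_l$ is multiplication by $(\cosh\delta+x_l\sinh\delta)^2$. Hence $Y\cdot\nabla x_l=0$ for all these $l$, so $Y=0$. Being self-adjoint, elliptic and injective, $DD^*$ is invertible. Fix such a $\delta$ with $2\delta\sum_l\|q_l\|_{C^{d+4}}<\eta/2$.

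For a small smooth function $f$, put $E(f)(x)=\exp_x\nabla f(x)$. For small $\mathbf f=(f_0,\dots,f_K)$, put
$$R_l=\Psi_l^{-1}\circ E(f_l)\circ\Psi_l,\qquad P(\mathbf f)=R_K\circ\dots\circ R_0,\qquad\Theta_l=\Psi_l\circ R_{l-1}\circ\dots\circ R_0.$$
The map $P$ is smooth tame and $P(0)=\mathrm{id}$. By the chain rule, its variation in the direction $\psi$ satisfies
$$\big(d_xP(\mathbf f)\big)^{-1}\big(P'(\mathbf f)\psi\big)(x)=\sum_lN^{\mathbf f}_l(x)\,\nabla(\psi_l\circ\Theta_l)(x),$$
where, with $y=\Theta_l(x)$,
$$N_l^{\mathbf f}(x)=(d_x\Theta_l)^{-1}\,(d_yE(f_l))^{-1}\,(d\exp_y)_{\nabla f_l(y)}\,(d_x\Theta_l^*)^{-1}.$$

These coefficients are smooth tame functions of $\mathbf f$, and they equal $N_l$ at $\mathbf f=0$. Let $D_{\mathbf f}$ be the operator $D$ with these coefficients. By Theorem 3.1(1), $D_{\mathbf f}^*(D_{\mathbf f}D_{\mathbf f}^*)^{-1}$ is a smooth tame family of right inverses of $D_{\mathbf f}$ for small $\mathbf f$. Precede it by multiplication by $(dP(\mathbf f))^{-1}$ and compose its $l$-th component with $\Theta_l^{-1}$. This gives a smooth tame family of right inverses of $P'$. Hence $P$ maps neighborhoods of $0$ onto neighborhoods of the identity.

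It remains to bound the cost. By the method of characteristics, the path $E(tf)$, $0\le t\le1$, is the flow of $\nabla p_t$, where $\partial_tp+|\nabla p|^2/2=0$ and $p_0=f$. Explicitly,
$$p_t=\big(f+\tfrac t2|\nabla f|^2\big)\circ E(tf)^{-1}.$$
This cost tends to zero as $f\to0$ in $C^\infty$. The maps $\Psi_l^{\pm1}$ together cost less than $\eta/2$. Thus $P(\mathbf f)$ is reached at cost at most $\eta$ for all small $\mathbf f$. ∎

*Proposition 4.2:* For every $\eta>0$, each $\Phi$ in some neighborhood of the identity in $\mathrm{Diff}$ is a uniform limit
$$\Phi=\lim_{k\to\infty}Z^{a_k}_{g_k}\circ\dots\circ Z^{a_1}_{g_1},\qquad\sum_k\|g_k\|_{C^2}\le\eta.$$

*Proof:* Call the sum of the $C^2$ norms of the profiles the *length* of a product.

Given a potential $f_t$, extend it to $\zeta(|y|)f_t(y/|y|)$, where $\zeta$ is a fixed smooth cutoff supported in $(1/2,2)$ with $\zeta(1)=1$. Expand this extension in a Fourier series on $(-\pi,\pi)^d$. With $a_\xi=\xi/|\xi|$, we obtain on $\mathcal S$
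$$\nabla f_t(x)=\sum_{\xi\in\mathbb Z^d\setminus\{0\}}g_{\xi t}(a_\xi\cdot x)\,\mathbf P_xa_\xi,\qquad g_{\xi t}(z)=\operatorname{Re}\big(\mathrm i|\xi|\hat f_t(\xi)e^{\mathrm i|\xi|z}\big).$$
Here $\|g_{\xi t}\|_{C^2}\le C|\xi|^{-d-1}\|f_t\|_{C^{d+4}}$, which is summable in $\xi$. The series converges in $C^\infty$, uniformly in $t$, so the flows of its truncations converge in $\mathrm{Diff}$.

Fix a truncation. On each interval where $f$ is smooth, discretize time with step $\delta$, taking as one step the composition of the maps $Z^{a_\xi}_{\delta g_{\xi t}}$. This step is smooth in $(t,\delta,x)$. At $\delta=0$ it is the identity, and its $\delta$-derivative is the truncated field. Its action on jets of any fixed order is therefore a consistent one-step scheme for the ordinary differential equation satisfied by the jets of the flow. So the products converge in $C^\infty$ as $\delta\to0$. Their lengths are bounded by Riemann sums for $C\int\|f_t\|_{C^{d+4}}dt$, with $C$ independent of the truncation.

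By Lemma 4.1, there is thus for each $\eta>0$ a neighborhood $\mathcal V_\eta$ of the identity whose elements are limits in $\mathrm{Diff}$ of finite products of length at most $\eta$. In particular, its elements move points by at most $\eta$.

Let $\Phi\in\mathcal V_{\eta/2}$. Choose inductively finite products $\Pi_k\in\mathrm{Diff}$, of length at most $2^{-k}\eta$, such that
$$\Phi\circ\Pi_1^{-1}\circ\dots\circ\Pi_k^{-1}\in\mathcal V_{2^{-k-1}\eta}.$$
This is possible because $\Pi_k$ can be taken arbitrarily close to the preceding remainder. Then $\Pi_k\circ\dots\circ\Pi_1\to\Phi$ uniformly. The intermediate partial products also converge, since the lengths are summable. ∎

### C. Using Transformers to reproduce isotopies exactly

*Proposition 4.3:* Let $\bar\nu_1,\dots,\bar\nu_n$ be distinct non-Dirac measures, and let $\eta>0$. There are $r>0$ and a neighborhood $\mathcal U$ of the identity in $\mathrm{Diff}$ with the following property. If $\mathcal W_1(\mu_i,\bar\nu_i)\le r$ and $\Phi_i\in\mathcal U$ for all $i$, then an elementary control of duration at most $\eta$, started from $(\mu_i)_i$, has final flows exactly $(\Phi_i)_i$.

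*Proof:* Suppose first that the means are distinct, and let $r_0,C_0$ be the constants of Proposition 4.1. Take $r=r_0/2$. Take $\mathcal U$ from Proposition 4.2, with length bound $\eta'=\min\{r_0/2,\eta/(nC_0)\}$.

Realize the factors of $\Phi_1$ one after another by Proposition 4.1, assigning the zero profile to all other indices. Between factors, the measures stay within $r+\eta'\le r_0$ of the $\bar\nu_i$, so that proposition continues to apply. The durations have sum at most $C_0\eta'$. The countable concatenation is therefore an elementary control on a finite interval. Its flows are continuous in time, so their final values are $(\Phi_1,\mathrm{id},\dots,\mathrm{id})$. Repeat for the other indices.

In the general case, choose $a\in\mathcal S$ such that the laws of $a\cdot x$ under the $\bar\nu_i$ are distinct. Such an $a$ exists because, for each $i\ne j$, some moment $\int(a\cdot x)^k\,d(\bar\nu_i-\bar\nu_j)$ is a nonzero homogeneous polynomial in $a$. By (14),
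$$\tau_s(z)=z+(1-z^2)\sum_{k\ge1}(-z)^{k-1}(\tanh s)^k.$$
The coefficients of this series, together with the constant $1$, span all polynomials in $z$. Hence the analytic functions $s\mapsto a\cdot m((T^a_s)_\#\bar\nu_i)$ are distinct, and their values are distinct at some $s\in(0,\eta/4)$.

Apply $T^a_s$ to all measures. Realize the maps $T^a_s\circ\Phi_i\circ T^a_{-s}$ by the first case, in time at most $\eta/2$. Finally apply $T^a_{-s}$. ∎

To use this result along a whole path, we remove collisions between the targets.

*Lemma 4.2:* Under the hypotheses of Theorem 3.2 or 3.3, the $\Phi_i$ can be approximated in $C^1(\mathcal S)$, uniformly in time, by isotopies $\widetilde\Phi_i$ that agree with them on $J$ and for which the measures $(\widetilde\Phi_{it})_\#\nu_{i0}$ are distinct at every time.

*Proof:* Take a fine partition containing $J$, interpolate $\Phi_{it}$ linearly in $\mathbb R^d$ between its nodes, and project radially to $\mathcal S$. We may thus assume that the isotopies are piecewise smooth in time.

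For $\lambda\in\mathbb R^K$, let $R(\lambda)$ be the time-one flow of $\sum_l\lambda_l\nabla q_l$. Define
$$\mathcal M_i(t,\lambda)=\Big(\int q_l\circ R(\lambda)\,d\nu_{it}\Big)_{l\le K}.$$
The derivative $\partial_\lambda\mathcal M_i(t,0)$ is the Gram matrix of the fields $\nabla q_l$ in $L^2(\nu_{it})$. We claim that its rank is at least two.

The linear functions contribute rank $d$, unless $\nu_{it}$ is supported in a pair $\{y,-y\}$, in which case they contribute $d-1$. The only case left is $d=2$ with both $y$ and $-y$ charged. Take a unit vector $w\perp y$. The gradients of $w\cdot x$ and $(w\cdot x)(y\cdot x)$ at these two points are $(w,w)$ and $(w,-w)$, which are independent. This proves the claim. By compactness, the rank bound persists for small $\lambda$, uniformly in $t$.

On each smooth time interval and for $i\ne j$, the equation $\mathcal M_i(t,\lambda^i)=\mathcal M_j(t,\lambda^j)$ therefore confines $(t,\lambda^1,\dots,\lambda^n)$ locally to a submanifold of dimension $nK-1$. Its projection to $\mathbb R^{nK}$ is a null set. So there are arbitrarily small $\lambda^1,\dots,\lambda^n$ for which the measures $R(\lambda^i)_\#\nu_{it}$ are distinct for all $t$.

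Choose a neighborhood $O$ of $J\cup\{0\}$ on whose closure the $\nu_{it}$ are distinct. Choose a continuous $\zeta:[0,t_f]\to[0,1]$ that vanishes on $J\cup\{0\}$ and equals $1$ outside $O$. For sufficiently small $\lambda^i$ as above, set $\widetilde\Phi_{it}=R(\zeta(t)\lambda^i)\circ\Phi_{it}$. ∎

*Proof of Theorem 3.2:* Take $\widetilde\Phi_i$ from Lemma 4.2, write $\tilde\nu_{it}=(\widetilde\Phi_{it})_\#\nu_{i0}$, and fix $\eta\in(0,1)$. For each $t$, Proposition 4.3 applied at $(\tilde\nu_{it})_i$ provides $r_t$ and $\mathcal U_t$. For all $s,s'$ in some interval around $t$,
$$\mathcal W_1(\tilde\nu_{is},\tilde\nu_{it})\le r_t,\qquad\widetilde\Phi_{is'}\circ\widetilde\Phi_{is}^{-1}\in\mathcal U_t.$$

Choose a partition $(t_k)$ that contains $J$ and has mesh below a Lebesgue number of this cover. Realize the increments $\widetilde\Phi_{it_{k+1}}\circ\widetilde\Phi_{it_k}^{-1}$ by Proposition 4.3, and rescale each control to the interval $[t_k,t_{k+1}]$. There are finitely many rescalings, so the resulting control is bounded. By induction, $X_{it_k}=\widetilde\Phi_{it_k}$ for all $k$, which proves (9).

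For $t\in[t_k,t_{k+1}]$, (13) gives
$$\|X_{it}-\widetilde\Phi_{it_k}\|_{\rm Lip}\le C\eta\,\sup_s\|\widetilde\Phi_{is}\|_{\rm Lip}.$$
This proves (10) once the error in Lemma 4.2, the number $\eta$ and the mesh are small enough.

Finally, $\mu_{it}$ is the image of $\nu_{it}$ under $X_{it}\circ\Phi_{it}^{-1}$. These maps can be made arbitrarily close to the identity in Lipschitz norm, so their Jacobians are uniformly close to $1$. If $\nu_{i0}$ is absolutely continuous, the densities of the $\nu_{it}$ form a compact subset of $L^1$. Then (7) gives (11). ∎

### D. The additive model

In (5) the threshold cannot select a measure, so we need a different mechanism. We use the classical fact that diffeomorphisms with disjoint supports commute, as in the simplicity proofs in [20]. The difficulty is that an attention step depends on the measures, so in general it cannot be undone after they have been deformed. It can be undone if the deformation preserves heights.

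*Proof of Theorem 3.3:*

*Step 1: common motions.* With $V_1=0$, (5) contains the fields $u(a\cdot x-c)_+\mathbf P_xa$, which do not depend on the measure. Steps 2 and 3 of Proposition 4.1 apply with $h_\mu(z)$ replaced by $z$ and with $|c|\le3$. They realize each small zonal map $Z_g^a$ in time $C\|g\|_{C^2}$, with $|u|\le1$. Use Proposition 4.2, concatenate as before, and subdivide time. It follows that a flow common to all measures can follow any isotopy to arbitrary uniform accuracy and reach its endpoint exactly.

It now suffices to prove the analogue of Proposition 4.3 for (5), with the duration bound replaced by $\|X_{it}-\mathrm{id}\|_\infty\le\eta$ at all times. Lemma 4.2 and the partition argument then finish the proof. By the same Möbius conjugation as before, we may assume that the $\bar\nu_i$ have distinct means. Choose orthonormal coordinates in which, for each $k$, the numbers $e_k\cdot m(\bar\nu_i)$ are distinct.

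*Step 2: reversible shifts.* For $a=e_k$, take $W=0$, $Q_1=0$ and $V_1=aa^\top$ for a time $\delta$. The field is $(a\cdot m(\mu))\mathbf P_xa$. The flow of index $i$ is then $T^a_{s_i}$, where $s_i$ is the value at time $\delta$ of the solution of
$$\dot s=\int\tau_s(a\cdot x)\,d\mu_i(x),\qquad s(0)=0.$$
Thus $s_i$ depends only on the law of the height under $\mu_i$, and $|s_i-\delta\,a\cdot m(\mu_i)|\le\delta^2$. There are therefore $\kappa,r>0$ such that, for all small $\delta$ and all $k$,

$$|s_i-s_j|\ge\kappa\delta\quad(i\ne j)\qquad\text{whenever }\max_i\mathcal W_1(\mu_i,\bar\nu_i)\le2r.\tag{19}$$

Suppose that we next apply a common diffeomorphism that preserves $a\cdot x$. The height laws are unchanged. Running $V_1=-aa^\top$ for a time $\delta$ then reverses the scalar equation and produces exactly $T^a_{-s_i}$.

*Step 3: fragmentation.* Near any point of $\mathcal S$, discard a coordinate of largest absolute value. The other $d-1$ coordinates form a chart and stay away from $\pm1$. Cover $\mathcal S$ by finitely many open cubes $B$ in such charts, each of diameter at most $\delta$. By (14), we can take them so small that, for each chart coordinate $x_k$,

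$$T^{e_k}_s(B)\cap B=\varnothing\qquad\text{for }|s|\ge\kappa\delta.\tag{20}$$

A diffeomorphism $\Phi(x)=\exp_xY(x)$ near the identity is a product of a fixed number of diffeomorphisms, each compactly supported in one cube. Indeed, take a subordinate partition of unity $(\zeta_l)$, put $\Phi^{(l)}=\exp((\zeta_1+\dots+\zeta_l)Y)$, and use the factors $(\Phi^{(l-1)})^{-1}\circ\Phi^{(l)}$.

Write one such factor in its chart as $(\phi_1,\dots,\phi_{d-1})$. The intermediate maps $(\phi_1,\dots,\phi_l,x_{l+1},\dots,x_{d-1})$ split it further into compactly supported factors that each change only one coordinate. All these factors tend to the identity with $\Phi$.

Since $d-1\ge2$, each resulting factor preserves some chart coordinate $x_k$, and so does its linear isotopy to the identity. Apply Theorem 3.1(2) to the foliation of $B$ by the level sets of $x_k$. The factor is a finite product of commutators $L^{-1}A^{-1}LA$, where $A$ and $L$ are endpoints of isotopies that are compactly supported in $B$ and preserve $x_k$.

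*Step 4: a commutator on one index.* Fix $j$ and write $T_s=T^{e_k}_s$. First apply $A$ to all measures. Then perform the forward shift of Step 2, the common diffeomorphism $T_{s_j}LT_{-s_j}$, and the backward shift. The middle map preserves $x_k$, so these three operations act on index $i$ exactly by
$$L_i=T_{s_j-s_i}\,L\,T_{s_i-s_j}.$$
All height laws, and hence all the numbers $s_i$, are the same as before. Repeat with $A^{-1}$ and $L^{-1}$. The total effect on index $i$ is $L_i^{-1}A^{-1}L_iA$.

For $i=j$ this is the desired commutator. For $i\ne j$, (19) and (20) show that $L_i$ and $A$ have disjoint supports, so the effect is the identity.

In this way we realize every factor of $\Phi_j$ on index $j$ alone, for $j=1,\dots,n$. If $\mathcal U$ is small, the completed factors together move points by at most $\min\{r,\delta\}$. Thus (19) applies at the start of every factor, and its shifts remain valid for all commutators within that factor.

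While a factor is being realized, the additional motion consists of a map supported in $B$ and a bounded number of operations from the current commutator. If the isotopies are followed within $\delta$, each of these moves points by $O(\delta)$. Choosing $\delta$ small gives $\|X_{it}-\mathrm{id}\|_\infty\le\eta$ throughout. Only finitely many bounded controls have been concatenated, so the control is bounded. ∎

### E. Consequences and limitations

*Proof of Corollary 3.1:* We use Moser's construction [21]. Let $\rho_t$ be a continuous, piecewise affine path of smooth positive probability densities. The flow of $-\rho_t^{-1}\nabla\Delta^{-1}\partial_t\rho_t$ is an isotopy that carries $\rho_0$ to $\rho_t$.

For 1), apply this to the segments joining the initial and final densities. Then use Theorem 3.2 or 3.3 with $J=\{t_f\}$.

For 3), approximate each $\nu_i$, uniformly in total variation, by such a path $\rho_i$, and let $\Phi_i$ be its isotopy. Then $\|(\Phi_{it})_\#\nu_{i0}-\rho_{it}\|_{TV}=\|\nu_{i0}-\rho_{i0}\|_{TV}$. Theorem 3.2 with $J=\varnothing$ gives (11).

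For 2), smooth $\chi_{it}$ by averaging its rotated copies against a smooth approximate identity on $SO(d)$. The smoothed fields generate isotopies and satisfy the hypotheses of Lemma 2.1. That lemma and Theorem 3.2 give (11), with $X_i$ uniformly as close as we wish to the flow $\Phi_i$ of $\chi_{it}$. The integral in (12) equals
$$X_{it}(x)-\Phi_{it}(x)-\int_0^t\big(\chi_{is}(X_{is}(x))-\chi_{is}(\Phi_{is}(x))\big)\,ds,$$
so (12) follows.

It remains to make the controls in 2) and 3) piecewise constant. Approximate the parameters in (8) almost everywhere by uniformly bounded admissible step functions. The flows converge uniformly by Gronwall's inequality. Hence the arguments $p^k_t$ of the ReLU converge in $C^1(\mathcal S)$ to the original argument $p_t$, for almost every $t$. Since $\nabla p_t=0$ almost everywhere on $\{p_t=0\}$, the divergences of the fields converge boundedly and almost everywhere. Lemma 2.1 now shows that all the estimates persist, up to an arbitrarily small loss. ∎

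*Proof of Proposition 3.1:* 1) Equal initial measures have equal flows. Distinct initial measures remain distinct, by backward uniqueness. If $\mu=\delta_y$, then $\mathcal A_k[\mu]\equiv y$. The field (2) is then $\mathbf P_xw(t)$ for some vector $w(t)$, so its flow consists of Möbius transformations.

2) Fix the initial measure. Let $\mathcal R_N$ be the set reached with at most $N$ pieces and weights bounded by $N$. In the metric $\mathcal W_1$, this is a Lipschitz image of a compact subset of a Euclidean space. It is therefore compact and has finite Hausdorff dimension.

The smooth positive probability densities form a Baire space in the $C^\infty$ topology. Each nonempty open subset contains convex sets of arbitrarily large dimension, on which $\mathcal W_1$ is induced by a norm. So each $\mathcal R_N$ meets this space in a closed nowhere dense set, and these sets cannot cover it.

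3) For the uniform measure on $\mathcal S^2$, $\mathcal A_k(x)$ is the Euclidean gradient of $\log(\sinh|\xi|/|\xi|)$ at $\xi=M_k^\top Q_kx$. Thus $(\theta,x)\mapsto F_\theta[\nu_0](x)$ is definable in the real exponential field, which is o-minimal [22]. This remains true if the shifts $\omega_i$ of [1, (15)] are included among the parameters.

Let $e(x)=(-x_2,x_1,0)$. In a definable family of sets, the number of connected components is uniformly bounded. Hence there is $N$ such that, for every $\theta$, the set $\{F_\theta[\nu_0]\cdot e>0\}$ has at most $N$ components on each circle of latitude.

Take $k>2N$ and $\chi(x)=\operatorname{Im}\big((x_1+\mathrm ix_2)^k\big)\,e(x)$. Each circle splits into $2k$ congruent arcs on which $\chi\cdot e$ has alternating signs. Group them into $k$ adjacent pairs. The set above has at most $2N$ boundary points on the circle, so in the interior of some pair the condition $F_\theta[\nu_0]\cdot e>0$ holds everywhere or nowhere. On one arc of that pair, $|F_\theta[\nu_0]-\chi|\ge|\chi|$. Integrating over the circles gives, for every $\theta$,
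$$\|F_\theta[\nu_0]-\chi\|_{L^p}^p\ge\frac1{2k}\|\chi\|_{L^p}^p>0.\qquad∎$$
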